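# Monotone compositions with superlinearly many fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition of copies of $\tanh$ and affine functions has at most three isolated fixed points, however long it is. We show that if $\tanh^{-1}$ is also allowed, then for large $n$ a composition with $n$ nonlinear factors can have more than $n^{1.1}$ hyperbolic fixed points. Such a composition is monotone and has only $2n+2$ parameters. The same bound holds for the logistic, erf and ELU functions, for nested powers, and, without any inverses, for one explicit sigmoidal function.

## Lead paragraph

**Cook, Hammerlindl and Tucker [5] introduced the class $\mathcal F$ of nowhere coexpanding functions. It is closed under composition, and its members without critical points have at most three isolated fixed points. They end with a sigmoidal function outside $\mathcal F$, two copies of which produce five fixed points. Each further copy adds two parameters, so one might expect about $2n+1$ fixed points from $n$ copies. We show that the number can grow like a higher power of $n$. For factors that fold the line, exponential growth is standard [8]. For increasing factors, Asaoka, Shinohara and Turaev [1] found arbitrarily fast growth in locally generic smooth semigroups. They perturb the generators, so their theorem gives no bound for a prescribed function. For prescribed elementary factors such as $\tanh^{\pm1}$, Khovanskii's theory [6] gives the upper bound $2^{O(n^2)}$, and we know of no earlier lower bound of order $n^{1+c}$ with $c>0$. Section 5 applies our bound to several common activation functions.**

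## 1. Statement of main results

Let $\Sigma$ be a set of $C^\infty$ functions, each defined on an open interval and having no critical points. A **word of length $n$** over $\Sigma$ is a composition
$$W=A_n\circ\sigma_n^{\pm1}\circ A_{n-1}\circ\cdots\circ A_1\circ\sigma_1^{\pm1}\circ A_0,$$
where $\sigma_j\in\Sigma$ and the $A_j$ are non-constant affine functions. The set on which $W$ is defined is an open interval. There $W$ is strictly monotone, and its inverse is a word of the same length. A fixed point $p$ is **hyperbolic** if $|W'(p)|\neq1$.

Call $\Sigma$ **nearly exponential** if, for all $L,\eta>0$, there are $\sigma\in\Sigma$ and a non-constant affine function $B$ such that $\sigma\circ B$ is defined on $[0,L]$ and
$$\left|\frac{(\sigma\circ B)''}{(\sigma\circ B)'}-1\right|<\eta\quad\text{on }[0,L].$$
For instance, $\{\tanh\}$ and $\{\operatorname{erf}\}$ are nearly exponential. Put
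$$\theta=\frac{\log 21600}{\log 8640}=1.101\ldots$$
Sections 2 to 4 prove the main result.

**Theorem 1.** *If $\Sigma$ is nearly exponential, then for every $n\ge1$ some increasing word of length at most $n$ has at least $10^{-5}n^\theta$ hyperbolic fixed points. For large $n$ this exceeds $n^{1.1}$.*

By [5], a word using only $\tanh$ has at most three hyperbolic fixed points. Taking inverses, so does a word using only $\tanh^{-1}$. The growth in Theorem 1 comes from mixing the two.

For a suitable function, inverses are unnecessary. As in [5], a bounded $C^2$ function on $\mathbb R$ is **sigmoidal** if it has positive derivative and exactly one inflection point.

**Theorem 2.** *There is a sigmoidal function $\phi$, given by elementary formulas on three intervals, with the following property. For all large $n$, some composition of affine functions and at most $n$ copies of $\phi$ has more than $n^{1.1}$ hyperbolic fixed points.*

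Panazzolo [7] obtained upper bounds for the number of solutions of the next equation. We give a lower bound.

**Theorem 3.** *For every $n\ge1$ there are real $a_1,\dots,a_n$ and positive $b,r_1,\dots,r_n$ such that*
$$a_n+\Big(a_{n-1}+\cdots+\big(a_1+x^{r_1}\big)^{r_2}\cdots\Big)^{r_n}=bx$$
*has at least $10^{-5}n^\theta$ simple solutions at which all the bases are positive.*

Theorems 2 and 3 are proved in Section 5.

## 2. Perturbations of the identity

This section develops a way to compute with words close to the identity. A word $W$ cannot oscillate, but its displacement $W(x)-x$ can, and we shall add and exponentiate such displacements. Evaluating a formula by a product of invertible maps is in the spirit of Barrington [2] and of Ben-Or and Cleve [3].

Throughout, $I$ is a compact interval, "near $I$" means on an open interval containing $I$, and $T_a(x)=x+a$. A function **has $Z$ sign changes** if it takes non-zero values of alternating sign at some points $x_0<\dots<x_Z$. Sign changes on disjoint intervals add up. They also persist under sufficiently close pointwise approximation.

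A **perturbation** on $I$ is a family of words $W_\varepsilon$, for $|\varepsilon|$ small, defined on a common open interval containing $I$. We require that $W_\varepsilon(x)$ is smooth in $(\varepsilon,x)$ and that $W_0(x)=x$. Its **velocity** is
$$v=\partial_\varepsilon W_\varepsilon\big|_{\varepsilon=0}.$$
Write $V_n(I)$ for the set of velocities of perturbations whose words have length at most $n$. Rescaling $\varepsilon$ shows that $V_n(I)$ is closed under multiplication by constants. When two perturbations are composed, their velocities add.

**Lemma 4.** *If $v\in V_n(I)$ has $Z$ sign changes on $I$, then some increasing word of length at most $n$ has at least $Z$ hyperbolic fixed points.*

*Proof.* For small $\varepsilon>0$, the word $W_\varepsilon$ is increasing and $W_\varepsilon-\mathrm{id}$ has $Z$ sign changes. By Sard's theorem, $W_\varepsilon-\mathrm{id}$ has a regular value $a$ so small that $W_\varepsilon-a-\mathrm{id}$ still has $Z$ sign changes. The word $W_\varepsilon-a$ then has at least $Z$ fixed points. Its derivative at each is positive and different from $1$. ∎

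The next lemma produces a sum of reciprocal derivatives. The length needed depends only on the transitions between consecutive words.

**Lemma 5.** *Let $S_1,\dots,S_m$ be words defined near $I$, and put $S_0=S_{m+1}=\mathrm{id}$. Suppose that, for $0\le j\le m$, the map $S_{j+1}\circ S_j^{-1}$ agrees near $S_j(I)$ with a word $R_j$ of length at most $\ell_j$. Then for all real $a_1,\dots,a_m$,*
$$\sum_{j=1}^m\frac{a_j}{S_j'}\in V_{\ell_0+\dots+\ell_m}(I).$$

*Proof.* Consider
$$W_\varepsilon=R_m\circ T_{a_m\varepsilon}\circ R_{m-1}\circ\cdots\circ R_1\circ T_{a_1\varepsilon}\circ R_0 .$$
Its length is at most $\sum\ell_j$. For small $\varepsilon$ it is defined on a fixed neighbourhood of $I$, where it equals the composition of the maps $S_j^{-1}\circ T_{a_j\varepsilon}\circ S_j$. The $j$th of these is a perturbation with velocity $a_j/S_j'$. ∎

The hypothesis on $\Sigma$ enters only through the following lemma.

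**Lemma 6.** *Let $\Sigma$ be nearly exponential. There are increasing words $\Psi_\varepsilon$ of length one, for $\varepsilon>0$, defined on a fixed neighbourhood of $I$, with the following property. For every perturbation $S_\varepsilon$ on $I$ with velocity $u$,*
$$\frac{\Psi_\varepsilon'}{(\Psi_\varepsilon\circ S_{-\varepsilon})'}\longrightarrow e^{u}\quad\text{uniformly on $I$ as }\varepsilon\downarrow0 .$$

*Proof.* Choose $[\alpha,\omega]$ containing $I$ in its interior. Apply the definition with $L=(\omega-\alpha)/\varepsilon$ and $\eta=\varepsilon$, and set
$$\Psi_\varepsilon(x)=\pm\,\sigma\big(B((x-\alpha)/\varepsilon)\big),$$
with the sign that makes it increasing. Then $|\varepsilon(\log\Psi_\varepsilon')'-1|<\varepsilon$ on $[\alpha,\omega]$.

For small $\varepsilon$ and $x\in I$, the mean value theorem gives $\xi\in[\alpha,\omega]$ with
$$\log\frac{\Psi_\varepsilon'(x)}{(\Psi_\varepsilon\circ S_{-\varepsilon})'(x)}
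=\varepsilon(\log\Psi_\varepsilon')'(\xi)\,\frac{x-S_{-\varepsilon}(x)}{\varepsilon}-\log S_{-\varepsilon}'(x).$$
The right side tends to $u(x)$ uniformly on $I$. ∎

## 3. A sum of exponentials

Here we construct a sum with about six sign changes per term. Its terms fall into groups that share the coefficients $d_g$ and $\lambda_g$ below. This sharing will make the transitions in Lemma 5 short. We read off the sign of the sum from its dominant terms, as in Viro's patchworking [9].

**Lemma 7.** *For all positive integers $G$ and $Q$, there are a polynomial $\beta$ of degree less than $9Q$ and real numbers $d_g,\lambda_g,c_{gi},a_{gi}$ such that*
$$P(t)=e^{\beta(t)}-\sum_{g=1}^G\sum_{i=1}^Q\exp\big(d_gt^2+c_{gi}t^{\lambda_g}+a_{gi}\big)\tag{1}$$
*has $6GQ$ sign changes on $(0,\infty)$.*

*Proof.* We arrange that each exponent in the double sum nearly touches $\beta$ from below at three places. Each touch gives two sign changes.

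For $1\le i\le Q$, put $J_i=(i-\frac12,i+\frac12)$ and
$$\ell_i(t)=it-\tfrac12i^2=\tfrac12t^2-\tfrac12(t-i)^2 .$$
Then $\ell_i>\ell_j$ on $J_i$ whenever $j\ne i$.

The function $y_i(t)=it\log t-\frac12t^2$ satisfies $y_i''(i)=0$ and $y_i'''(i)=-1/i$. Let
$$w_i(t)=y_i(t)-y_i(i)-\big(y_i'(i)-\rho^2\big)(t-i).$$
As $\rho\downarrow0$, the function $\rho^{-3}w_i(i+\rho x)$ tends to $x-x^3/(6i)$ in $C^1$ on compact sets. Fix $\rho$ so small that each $w_i$ has three simple zeros in $J_i$. Call these $3Q$ zeros the **marked points**, and write $w_i(t)=y_i(t)+p_it+q_i$.

Define
$$F_i(k,t)=-\tfrac12kt^2+(i+kp_i)\,t^{1+k}-\tfrac12i^2+kq_i-Mk^2 .$$
Direct differentiation gives
$$F_i(0,t)=\ell_i(t),\qquad \partial_kF_i(0,t)=w_i(t),\qquad
\partial_k^2F_i(0,t)=it\log^2t+2p_it\log t-2M .$$
Fix $M$ so large that $\gamma_\tau:=-\partial_k^2F_i(0,\tau)$ is positive for every $i$ and every marked point $\tau\in J_i$. By Hermite interpolation, there is a polynomial $\beta_0$ of degree less than $9Q$ such that, at each of these points,
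$$\beta_0(\tau)=\ell_i(\tau),\qquad \beta_0'(\tau)=i,\qquad \beta_0''(\tau)=w_i'(\tau)^2/\gamma_\tau .$$

Now let $\kappa\downarrow0$. Fix a marked point $\tau\in J_i$ and consider
$$t_x=\tau+\frac{\kappa\gamma_\tau}{w_i'(\tau)}\,x,\qquad x\in\{\tfrac12,1,\tfrac32,\dots,G+\tfrac12\}.$$
These points depend monotonically on $x$ and tend to $\tau$. For $1\le g\le G$, Taylor's theorem gives
$$F_i(\kappa g,t_x)-\ell_i(t_x)=\kappa^2\gamma_\tau\big(gx-\tfrac12g^2\big)+O(\kappa^3),$$
$$\beta_0(t_x)-\ell_i(t_x)=\tfrac12\kappa^2\gamma_\tau x^2+O(\kappa^3).$$
Subtracting,
$$F_i(\kappa g,t_x)-\beta_0(t_x)=-\tfrac12\kappa^2\gamma_\tau(x-g)^2+O(\kappa^3).\tag{2}$$
For $j\neq i$ we have instead
$$F_j(\kappa g,t_x)-\beta_0(t_x)\longrightarrow\ell_j(\tau)-\ell_i(\tau)<0.\tag{3}$$

Take $K=\kappa^{-5/2}$ and
$$P(t)=e^{K\beta_0(t)}-2\sum_{g=1}^G\sum_{j=1}^Qe^{KF_j(\kappa g,t)}.$$
This has the form (1), with $\beta=K\beta_0$, $d_g=-\frac12K\kappa g$ and $\lambda_g=1+\kappa g$.

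Since $K\kappa^2\to\infty$ and $K\kappa^3\to0$, equations (2) and (3) show that $e^{-K\beta_0(t_x)}P(t_x)$ tends to $-1$ when $x$ is an integer, and to $1$ otherwise. For small $\kappa$, therefore, $P$ has $2G$ sign changes near each of the $3Q$ marked points. ∎

## 4. Multiplying the sign changes

We now substitute $t=e^{v(x)}$ into (1), where $v$ is a velocity, and build a new velocity with the resulting sign pattern. Repeated substitution multiplies the number of oscillations, as in [8]. It also multiplies the length, but by a smaller factor.

**Proposition 8.** *Let $\Sigma$ be nearly exponential, and let $v\in V_n(I)$ have $Z$ sign changes on $I$. Then there are a compact interval $\tilde I$ and a velocity $w\in V_{8638(n+3)}(\tilde I)$ with $21600Z$ sign changes on $\tilde I$.*

*Proof.* Apply Lemma 7 with $G=180$ and $Q=20$, and write $\beta(t)=\sum_{k=0}^{179}b_kt^k$. The function $P$ has $21600$ sign changes on some compact interval $[t_-,t_+]\subset(0,\infty)$.

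Let $v$ alternate in sign at $x_0<\dots<x_Z$. After multiplying $v$ by a large constant, the values $e^{v(x_j)}$ lie alternately below $t_-$ and above $t_+$. By the intermediate value theorem, $P(e^v)$ has $21600$ sign changes on each interval $(x_{j-1},x_j)$. It therefore has $21600Z$ sign changes on $I$.

*The inner exponentials.* Let $W_\varepsilon$ be a perturbation with velocity $v$ and length at most $n$, and let $\Psi_\varepsilon$ be as in Lemma 6. For $\lambda$ in the finite set $\{1,\dots,179\}\cup\{\lambda_1,\dots,\lambda_G\}$, put
$$U_\lambda=\Psi_\varepsilon\circ W_{-\lambda\varepsilon}\circ\Psi_\varepsilon^{-1},\qquad h_\lambda=1/U_\lambda' .$$
For small $\varepsilon$, each $U_\lambda$ is a word of length at most $n+2$ defined near $\tilde I:=\Psi_\varepsilon(I)$. Lemma 6, applied to $W_{\lambda\varepsilon}$, gives
$$h_\lambda\circ\Psi_\varepsilon=\frac{\Psi_\varepsilon'}{(\Psi_\varepsilon\circ W_{-\lambda\varepsilon})'}\longrightarrow e^{\lambda v}\quad\text{on }I.$$
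Hence the function
$$H=\exp\Big(b_0+\sum_{k=1}^{179}b_kh_k\Big)-\sum_{g,i}\exp\big(d_gh_2+c_{gi}h_{\lambda_g}+a_{gi}\big)$$
satisfies $H\circ\Psi_\varepsilon\to P(e^v)$ on $I$. Fix $\varepsilon$ so small that $H$ has $21600Z$ sign changes on $\tilde I$. From now on $\tilde I$, $U_\lambda$ and $H$ do not change.

*The outer exponentials.* Put
$$E_\lambda^s=U_\lambda^{-1}\circ T_s\circ U_\lambda .$$
With $s$ as parameter, this is a perturbation on $\tilde I$ with velocity $h_\lambda$ and length at most $2n+4$. Its inverse is $E_\lambda^{-s}$. Wherever the left side is defined, we have the exact identity
$$E_\lambda^s\circ E_\lambda^{s'}=E_\lambda^{s+s'}.\tag{4}$$

Let $\Phi_\delta$ be the words given by Lemma 6 for the interval $\tilde I$. Define
$$S=\Phi_\delta\circ E_{179}^{-b_{179}\delta}\circ\cdots\circ E_1^{-b_1\delta},\qquad
S_{gi}=\Phi_\delta\circ E_{\lambda_g}^{-c_{gi}\delta}\circ E_2^{-d_g\delta},$$
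and
$$w=\frac{e^{b_0}}{S'}-\sum_{g,i}\frac{e^{a_{gi}}}{S_{gi}'} .$$
Velocities add under composition, so Lemma 6 gives $\Phi_\delta'\,w\to H$ on $\tilde I$ as $\delta\downarrow0$. Since $\Phi_\delta'>0$, we may fix $\delta$ so that all these words are defined near $\tilde I$ and $w$ has $21600Z$ sign changes.

*The length.* Apply Lemma 5 to the sequence
$$\mathrm{id},\ S_{11},\dots,S_{1Q},\ S_{21},\dots,S_{2Q},\ \dots,\ S_{G1},\dots,S_{GQ},\ S,\ \mathrm{id}.$$
By (4), a transition within one group contains a single factor $E$:
$$S_{g,i+1}\circ S_{gi}^{-1}=\Phi_\delta\circ E_{\lambda_g}^{(c_{gi}-c_{g,i+1})\delta}\circ\Phi_\delta^{-1}.$$
A transition between groups contains three:
$$S_{g+1,1}\circ S_{gQ}^{-1}=\Phi_\delta\circ E_{\lambda_{g+1}}^{-c_{g+1,1}\delta}\circ E_2^{(d_g-d_{g+1})\delta}\circ E_{\lambda_g}^{c_{gQ}\delta}\circ\Phi_\delta^{-1}.$$
The remaining transitions $S_{11}$, $S\circ S_{GQ}^{-1}$ and $S^{-1}$ contain $2$, $181$ and $179$ such factors. The total is
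$$180\cdot19+3\cdot179+2+181+179=4319 .$$

Each transition contains at least one factor $E$ and at most two factors $\Phi_\delta^{\pm1}$. The lengths therefore add up to at most $4319(2n+6)=8638(n+3)$. ∎

Iterating the proposition gives the main theorem.

*Proof of Theorem 1.* The perturbation $x\mapsto(1+\varepsilon)x$ has length zero, and its velocity has one sign change on $[-1,1]$. Put $n_0=0$ and $n_{l+1}=8638(n_l+3)$. By induction, $n_l+3\le3\cdot8640^l$. Proposition 8 and Lemma 4 give an increasing word of length at most $n_l$ with at least $21600^l$ hyperbolic fixed points.

For $n\ge3$, choose $l\ge0$ with $3\cdot8640^l\le n<3\cdot8640^{l+1}$. Since $3^\theta<4$,
$$21600^l=\frac{(8640^{\,l+1})^\theta}{21600}>\frac{(n/3)^\theta}{21600}>10^{-5}n^\theta .$$
For $n\le2$, the word $x\mapsto2x$ suffices. Finally, $\theta>1.1$ because $(21600/8640)^{10}=(5/2)^{10}>8640$. ∎

## 5. Examples

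We check the hypothesis of Theorem 1 for specific functions and deduce Theorems 2 and 3. A last example shows that some hypothesis is needed.

**Example 1.** Suppose $\sigma''/\sigma'$ has a finite limit $\mu\ne0$ at $+\infty$ or at $-\infty$. Taking $B(x)=x/\mu\pm M$ with $M$ large shows that $\{\sigma\}$ is nearly exponential. This covers $\exp$, $\tanh$, the logistic function, softplus, and the restriction of ELU to $(-\infty,0)$. It also covers the function $\tanh(4x)+\tanh(x/4)$ of [5].

For $\sigma=\operatorname{erf}$, take $B(x)=-M+x/(2M)$. Then $(\sigma\circ B)''/(\sigma\circ B)'=1-x/(2M^2)$, so $\{\operatorname{erf}\}$ is nearly exponential too.

**Example 2.** Define an increasing analytic diffeomorphism $\sigma$ of $\mathbb R$ by
$$\sigma(x)-e^{-\sigma(x)}=x+e^x .$$
Then $\sigma(x)>x+e^x$ and $\sigma'(x)<1+e^x$. Hence
$$\frac{\sigma''}{\sigma'}=\frac{e^x}{1+e^x}+\frac{\sigma'}{1+e^{\sigma}}\longrightarrow1\quad\text{as }x\to+\infty .$$
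The defining equation also gives $\sigma^{-1}(x)=-\sigma(-x)$. So the bound of Theorem 1 holds for compositions of this one analytic function with affine functions, with no inverses.

**Example 3.** Let $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1/(x\log^2x)$ for $x\ge e$. On $[0,e]$, let $\psi$ be the polynomial of degree at most three that makes $\psi$ a $C^1$ function.

On that interval $\psi'$ has degree at most two, with $\psi'(0)=1$ and $\psi'(e)=-3/e^2$. It therefore has exactly one zero there. So $\psi$ increases and then decreases, and it is positive everywhere. It is also integrable. Thus
$$\phi(x)=\int_{-\infty}^x\psi(t)\,dt$$
is sigmoidal. With $C=\phi(+\infty)$,
$$\phi(x)=e^x\quad(x\le0),\qquad \phi(x)=C-\frac1{\log x}\quad(x\ge e).$$

*Proof of Theorem 2.* Take $\phi$ from Example 3. On any compact interval, for $M$ large,
$$e^x=e^M\phi(x-M).$$
On any compact subinterval of $(0,\infty)$, for $M$ large,
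$$\frac1x=M\big(C-\phi(e^{Mx})\big),\qquad \log x=\frac1{C-\phi(e^Mx)}-M .$$
So on compact intervals, the exponential, the reciprocal and the logarithm are exactly equal to compositions of affine functions with one, two and three copies of $\phi$, respectively.

Take the word over $\{\exp\}$ of length at most $\lfloor n/3\rfloor$ given by Theorem 1. Choose a compact interval in its domain whose interior contains the fixed points counted there. On this interval, replace each factor $\exp$ or $\log$ as above. The result uses at most $n$ copies of $\phi$ and has at least $10^{-5}\lfloor n/3\rfloor^\theta$ hyperbolic fixed points. This exceeds $n^{1.1}$ for large $n$. ∎

*Proof of Theorem 3.* Let $\Sigma$ consist of the powers $x^r$ on $(0,\infty)$ with $r>0$. This set is closed under inversion. With $\sigma(x)=x^r$ and $B(x)=x+r$,
$$\frac{(\sigma\circ B)''}{(\sigma\circ B)'}=\frac{r-1}{r+x}.$$
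This tends to $1$ uniformly on $[0,L]$ as $r\to\infty$, so $\Sigma$ is nearly exponential. With this choice in Lemma 6, every affine factor in our construction is increasing.

Take the word from Theorem 1, and pad it to length $n$ with the power $r=1$. Conjugate it so that $A_0=\mathrm{id}$. For $\alpha,\gamma,Y>0$ we have
$$\alpha(\gamma Y)^r+c=\alpha\gamma^r\Big(\frac{c}{\alpha\gamma^r}+Y^r\Big).$$
Using this to move all positive scalings to the outside, the word becomes $b^{-1}$ times the left side of the stated equation. Its hyperbolic fixed points are simple solutions. ∎

**Example 4.** The $C^1$ function $x/(1+|x|)$ is glued from two Möbius transformations, and so is its inverse. A word of length $n$ in these two functions is Möbius on each of at most $n+1$ intervals. It therefore has at most $2n+2$ hyperbolic fixed points. Allowing inverses does not by itself force superlinear growth.

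## 6. Conclusions

The bound of three fixed points in [5] holds at every depth. Theorems 1 and 2 show that it has no linear analogue when inverses are allowed, or when $\mathcal F$ is replaced by piecewise elementary sigmoidal functions. In both settings the number of fixed points can exceed the number of parameters by a power of the depth. The construction uses extremely large and small coefficients, and our bound passes $2n+2$ only at enormous depth.

We have no reason to think that $\theta$ is optimal, and we do not know whether the growth for $\tanh^{\pm1}$ is polynomial. For linear combinations of real powers of polynomials, without nesting, polynomial upper bounds were recently proved in [4].

Two cases lie outside our method. One is $\arctan$, which is not nearly exponential. The other is $\tanh(4x)+\tanh(x/4)$ without its inverse, since Lemma 5 and identity (4) rely on exact cancellation.
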